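# DynaSPLIT attains the optimal tail constant: A short proof for the high-load M/G/n with regularly varying job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** DynaSPLIT is a scheduling policy for the M/G/$n$ queue with known, regularly varying job sizes of tail index greater than one. Its authors proved that at high load, where at most one server of capacity is spare, its response time tail is asymptotically that of SRPT on one server of speed $n$. We give a short proof of this result, for the same policy and under the same assumptions. The difficulty is that the capacity margin of the small jobs varies with the state and can be arbitrarily small. Little's law shows that the reciprocal of the margin has finite moments of all orders, and one count of work over a time window then controls the small jobs. We also prove the matching lower bound. Hence DynaSPLIT has the smallest tail constant of any policy, and it is strongly tail optimal among policies whose tail, relative to the job size tail, is bounded or tends to infinity. A counterexample shows that this restriction, which is absent from the original statement, cannot be dropped when less than one server is spare.

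## 1. Introduction

When job sizes are heavy-tailed, a few very large jobs can hold up many others, and the scheduling policy decides how often this happens. The standard measure is the decay of $\mathbb P[T>t]$ as $t\to\infty$, where $T$ is the stationary response time. For one server with load $\rho$ and regularly varying job size $S$, Shortest Remaining Processing Time (SRPT) achieves $\mathbb P[T>t]\sim\mathbb P[S>(1-\rho)t]$ (Nuyens et al. 2008). The constant in this tail cannot be improved (Wierman and Zwart 2012, Yu and Scully 2024).

For $n\ge2$ servers, the corresponding results are due to Li, Harchol-Balter, and Scheller-Wolf. Their policy SPLIT attains the tail $\mathbb P[S>t]$ when $\rho<\frac{n-1}{n}$ (Li et al. 2026a). Their policy DynaSPLIT attains the tail $\mathbb P[S>n(1-\rho)t]$ in the *high-load regime* $\frac{n-1}{n}\le\rho<1$ (Li et al. 2026b). The analysis of DynaSPLIT is much the harder of the two, and we know of no other proof of that result.

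This paper gives a simpler proof. Table 1 compares the two arguments. Section 1.1 describes the policy, Section 1.2 explains what makes it hard to analyze, and Section 1.3 states what we prove and how.

**Table 1.** The two proofs of the upper bound on the DynaSPLIT tail.

| Task | Li et al. (2026b) | This paper |
|---|---|---|
| Controlling the margin | Anchor threshold, three exceptional events, recovery-debt process | Little's law and Jensen's inequality |
| Delay of a small job | Comparison queue and potential function | One count of work |
| Fluctuations of the input | Chernoff bound and supermartingale maximal inequality | One exponential moment |
| Parameters | Three thresholds, with eight conditions verified in an appendix | One exponent, chosen anywhere in an interval |
| Lemmas | Nine | Three |

### 1.1. Background: the anchor and its margin

Work arrives at mean rate $r=n\rho$, which leaves the *spare capacity* $\delta=n-r$. At high load $\delta\le1$, so the other jobs cannot keep up if one very large job holds a whole server. DynaSPLIT therefore singles out a large job, the *anchor*, and guarantees it the rate $\delta-\varepsilon(z)$, where $z$ is its size. The other jobs are served by SRPT with the remaining capacity $r+\varepsilon(z)$. The *margin* $\varepsilon(z)$ decays like $1/\log z$. An anchor of size slightly below $\delta t$ thus finishes within time $t$.

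### 1.2. The challenge of a vanishing margin

The hard part is to show that small jobs are rarely late. Their margin is random, depends on the arrivals, and has no positive lower bound.

Li et al. (2026b) reduce this situation to a queue with a constant service rate. They discard histories in which an extremely large anchor is present. Such an anchor can leave a backlog behind, so they also build a process that records when its effect has worn off. The work that a small job finds on arrival and the work that arrives later are then bounded separately.

### 1.3. Results and key ideas

We prove that $\mathbb P[T>t]\sim\mathbb P[S>\delta t]$ under DynaSPLIT for all $n\ge2$, all $\frac{n-1}{n}\le\rho<1$, and all regularly varying job sizes of index $\alpha>1$ (Theorem 1). This is the limit in the main theorem of Li et al. (2026b), with their margin. No lemma of theirs is used.

**Key idea: average the margin.** A small job depends on the margin only through its integral over time. A job of size $z$ is the anchor for at most $2z/\delta$ time, so Little's law shows that the reciprocal of the stationary margin has all moments finite. By Jensen's inequality, its average over any fixed window obeys the same moment bounds. This step needs only stationarity, so the dependence between the margin and the arrivals does no harm.

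**Why it suffices.** If a job of size at most $\ell$ is late, then the arrivals of size at most $\ell$ nearly exhaust the capacity of some long window. The window reaches back before the job's arrival, so it covers the initial backlog too. In a window of length $m\ell$, the margin supplies capacity of order $m\ell$, while these arrivals fluctuate by order at most $\sqrt m\,\ell$. Markov's inequality does the rest.

**The optimality statement.** Li et al. (2026b) deduce strong tail optimality from the limit in one line, by quoting a lower bound for every competing policy. We prove the lower bound instead of quoting it, and find that it needs a hypothesis. It holds unless the competitor's tail oscillates between the order of $\mathbb P[S>t]$ and an unboundedly larger order. When $\delta<1$, Appendix A constructs an oscillating policy that violates it. Our optimality statement therefore excludes such competitors, and it would be false without an exclusion. The limit itself is unaffected.

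## 2. Problem Setting and Notation

Section 2.1 recalls the model of Li et al. (2026b), and Section 2.2 proves the lower bound.

### 2.1. Model and objective

**System.** Jobs arrive at $n\ge2$ unit-speed servers in a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$ and are known on arrival. A policy gives each job a service rate in $[0,1]$, with total rate at most $n$, and may preempt at no cost. "Size" means original size unless we say "remaining size."

**Load.** Put
$$r:=\lambda\mathbf E[S],\qquad \rho:=r/n,\qquad \delta:=n-r,\qquad r^{>y}:=\lambda\mathbf E[S\,\mathbf 1\{S>y\}].$$
We assume high load throughout, that is, $0<\delta\le1$.

**Job sizes.** The tail $\overline F(t):=\mathbb P[S>t]$ is regularly varying with index $\alpha>1$, meaning that $\overline F(kt)/\overline F(t)\to k^{-\alpha}$ for each $k>0$. By monotonicity, $h_t\sim kt$ then implies $\overline F(h_t)\sim\overline F(kt)$. We also use
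$$\overline F(y)=y^{-\alpha+o(1)},\qquad \mathbf E[S^\beta]<\infty\ \text{ for }0<\beta<\alpha,\qquad r^{>y}\le y^{1-\alpha+o(1)}.\tag{1}$$
The first relation is standard (Bingham et al. 1987), and the other two follow from it by integration.

**Stationarity.** Policies are considered in their stationary regime. We write $T^\pi$ for the response time under $\pi$ of a typical arrival, the *tagged job*, and $S$ for its size. We use three textbook facts (Baccelli and Brémaud 2003).

- *Counting formula.* The expected number of jobs that arrive in an interval of length $L$ and have a given property is $\lambda L$ times the probability that the tagged job has it.
- *Little's law.* The mean number of jobs in a given condition is $\lambda$ times the mean time that the tagged job spends in that condition.
- *PASTA.* The state just before the tagged arrival is stationary, the other arrivals form a Poisson input with the original law, and the tagged size is independent of both.

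**Objective.** A policy $\pi$ is *strongly tail optimal* among a class of policies if
$$\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[T^{\pi'}>t]}\le1$$
for each $\pi'$ in the class (cf. Boxma and Zwart 2007). The *normalized tail* of $\pi$ is
$$R^\pi(t):=\frac{\mathbb P[T^\pi>t]}{\overline F(\delta t)},$$
and its *tail constant* is $\limsup_{t\to\infty}R^\pi(t)$. We call $\pi$ *erratic* if $R^\pi$ is unbounded but does not tend to infinity. In particular, a policy is not erratic if $R^\pi$ has a limit, finite or infinite.

### 2.2. Preliminaries: the lower bound

A job much larger than $\delta t$ can finish within time $t$ only by delaying on the order of $t$ other jobs. This idea is due to Wierman and Zwart (2012); see also Yu and Scully (2024, Appendix A). We apply it directly to $n$ servers.

**Proposition 1 (Lower bound).** *If a policy $\pi$ satisfies $R^\pi(t)=o(t)$, then $\liminf_{t\to\infty}R^\pi(t)\ge1$.*

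*Proof.* Fix $\eta>0$, choose $d>0$ with $r^{>d}<\eta$, and put $x_t:=(\delta+(n+2)\eta)t$. Call a job arriving at time $a$ *critical* if

- its size exceeds $x_t$,
- no job larger than $x_t$ arrives in $(a,a+t]$, and
- the jobs of size at most $d$ that arrive in $(a,a+t]$ have total size at least $(r-\eta)t$.

Since $t\overline F(x_t)\to0$, the law of large numbers shows that the tagged job is critical with probability $(1-o(1))\overline F(x_t)$.

A critical job and the jobs in the third condition together bring more than $n(1+\eta)t+\eta t$ work. More than $\eta t$ of it is unfinished at time $a+(1+\eta)t$. If the critical job has left by time $a+t$, then at least $\eta t/d$ arrivals in $(a,a+t]$ therefore have response time above $\eta t$. These intervals are disjoint for distinct critical jobs. Applying the counting formula over a long interval gives
$$\frac{\eta t}{d}\,\mathbb P[\text{critical},\ T^\pi\le t]\le\mathbb P[T^\pi>\eta t].$$
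The right side is $o(t\overline F(t))$ by hypothesis. Hence $\mathbb P[T^\pi>t]\ge(1-o(1))\overline F(x_t)$. Divide by $\overline F(\delta t)$, let $t\to\infty$, and then let $\eta\downarrow0$. ∎

## 3. DynaSPLIT: Policy and Proof Roadmap

### 3.1. The DynaSPLIT policy

Set
$$\varepsilon(z):=\frac{\delta}{2+\log(1+z)},\qquad \gamma(z):=\delta-\varepsilon(z),\qquad c:=\frac2\delta.\tag{2}$$
The function $\gamma$ increases from $1/c$ to the limit $\delta$.

**Definition 1 (DynaSPLIT; Li et al. 2026b).** Whenever the system is nonempty and has no anchor, a job of largest size becomes the *anchor*, and it remains the anchor until it departs. The non-anchor jobs are ordered by increasing remaining size. All ties go to the earlier arrival.

With at most $n$ jobs present, each job gets rate one. With more than $n$ jobs present and an anchor of size $z$, the anchor gets rate $\gamma(z)$, the first $n-1$ non-anchor jobs get rate one, the $n$th gets rate $1-\gamma(z)$, and the rest wait.

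The policy is work conserving and $r<n$, so the system is stable: its busy periods have finite mean. Like Li et al. (2026b), we take this standard fact as given and study the stationary system, with time indexed by $\mathbb R$. We write $T$ for the response time under DynaSPLIT and $Z(s)$ for the size of the anchor at time $s$, with $Z(s)=0$ if the system is empty.

Three properties follow from the definition.

- **(P1)** An anchor of size $z$ is always served at rate at least $\gamma(z)\ge1/c$. Its tenure lasts at most $z/\gamma(z)\le cz$.
- **(P2)** If at least $n$ non-anchor jobs are present at time $s$, the first $n$ of them receive total rate $r+\varepsilon(Z(s))$, and the others are not served.
- **(P3)** Two non-anchor jobs have been in the same order ever since both were present. Indeed, neither has been the anchor, and rates are nonincreasing along the order, so the gap between their remaining sizes never shrinks.

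**Theorem 1 (Tail optimality of DynaSPLIT).** *Let $n\ge2$ and $\frac{n-1}{n}\le\rho<1$, and let the job sizes be regularly varying with index $\alpha>1$. Under DynaSPLIT with the margin (2),*
$$\lim_{t\to\infty}\frac{\mathbb P[T>t]}{\mathbb P[S>\delta t]}=1.$$
*Consequently, no policy has a smaller tail constant, and DynaSPLIT is strongly tail optimal among all non-erratic policies. If $\delta=1$, it is strongly tail optimal among all policies.*

### 3.2. Proof roadmap

Following Li et al. (2026a,b), we divide jobs by size into three groups. A job is *late* if its response time exceeds $t$.

**Small jobs.** The probability that the tagged job has size at most $\ell$ and is late decays faster than every power of $t/\ell$ (Section 4.1).

**Large jobs.** A job larger than $\ell$ becomes the anchor or departs within time $c\ell$, unless it meets another such job (Section 4.2). It is then on time if its size is at most $\gamma(\ell)(t-c\ell)$.

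**Huge jobs.** All remaining jobs are counted as late. For $\ell=t^b$ with $b$ slightly below one, they contribute $(1+o(1))\overline F(\delta t)$, and the first two groups are negligible (Section 4.3).

## 4. Proof of the Main Theorem

Fix a cutoff $\ell\ge1$. Constants below may depend on $n$, $\lambda$, the law of $S$, and the order of a moment, but never on $\ell$, $m$, or $t$.

### 4.1. Small jobs: the average margin suffices

#### 4.1.1. Step 1: Apply Little's law to the anchor

**Lemma 1 (Anchor size).** *We have $\mathbb P[Z(0)>\ell]\le c\,r^{>\ell}$, and $\mathbf E[\varepsilon(Z(0))^{-q}]<\infty$ for every $q>0$.*

*Proof.* By Little's law and (P1), every Borel set $H\subseteq(0,\infty)$ satisfies
$$\mathbb P[Z(0)\in H]\le c\lambda\,\mathbf E[S\,\mathbf 1\{S\in H\}].$$
This gives the first claim. It also gives
$$\mathbf E[\varepsilon(Z(0))^{-q}]\le\varepsilon(0)^{-q}+c\lambda\,\mathbf E[S\,\varepsilon(S)^{-q}],$$
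which is finite by (1), because $1/\varepsilon$ grows logarithmically and $\alpha>1$. ∎

#### 4.1.2. Step 2: Find a congested window

For integers $m\ge1$, let $I_m:=(-m\ell,0]$, and let $A_m$ be the total size of the jobs of size at most $\ell$ that arrive in $I_m$. Put $K:=n(c+2)$. Call the window $I_m$ *congested* if
$$\int_{I_m}\bigl(r+\varepsilon(Z(s))\bigr)\,ds\le A_m+K\ell.\tag{3}$$
The next proof looks back to the start of a period with many short jobs, as in the analysis of multiserver SRPT by Grosof et al. (2018).

**Lemma 2 (Work count).** *Almost surely, if a job $j$ of size at most $\ell$ arrives at time $a\le0$ and is still present at time $0$, then $a$ lies in a congested window.*

*Proof.* Call a non-anchor job *relevant* while its remaining size is at most $\ell$. Let $u\le a$ be the earliest time such that at least $n$ relevant jobs are present throughout $(u,a)$. We allow $u=a$, and $u$ is finite because the system has been empty in the past. Let $I_m$ be the shortest window containing $u$. We show that it is congested.

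Let $J$ consist of the jobs that arrived before $u$ and are relevant at $u$, together with the jobs of size at most $\ell$ that arrive in $[u,0]$.

*Work in $J$.* Just before $u$, fewer than $n$ jobs are relevant. A member of $J$ that arrived before $u$ was then either relevant already or being served. In both cases it was among the first $n$ non-anchor jobs. There are thus at most $n$ such members, and $J$ can receive at most $n\ell+A_m$ service after time $u$.

*Service before $a$.* During $(u,a)$, the first $n$ non-anchor jobs are relevant. By (P2), no other non-anchor job is served, so a job can become relevant only by arriving. Hence every job that is relevant at some time in $[u,a]$ belongs to $J$.

*Service after $a$.* Consider a time in $[a,0]$ at which $j$ is neither the anchor nor served at rate one. Then $j$ is in position $n$ or later in the non-anchor order. By (P3), any job ahead of $j$ was ahead of it at time $a$, or else arrived later and was ahead of it on arrival. Such a job was relevant at that moment, so it belongs to $J$, as does $j$.

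It follows that the first $n$ non-anchor jobs exist and belong to $J$ throughout $I_m$, apart from two sets of times. One is the part of $I_m$ before $u$, of length at most $\ell$. The other is the set of times when $j$ is the anchor or is served at rate one. It has measure at most $c\ell$, since $j$ is then served at rate at least $1/c$. Using (P2) and $r+\varepsilon\le n$, we obtain
$$\int_{I_m}\bigl(r+\varepsilon(Z(s))\bigr)\,ds\le(n\ell+A_m)+n(\ell+c\ell),$$
which is (3). ∎

#### 4.1.3. Step 3: Show that long windows are rarely congested

**Lemma 3 (Congestion is rare).** *For every $q\ge1$ there is a constant $C$ such that $\mathbb P[I_m\text{ is congested}]\le Cm^{-q}$ for all $m\ge1$.*

*Proof.* Define
$$X_m:=\frac1{m\ell}\int_{I_m}\frac{ds}{\varepsilon(Z(s))},\qquad Y_m:=\frac{A_m-rm\ell}{\ell\sqrt m}.$$
Jensen's inequality gives $\int_{I_m}\varepsilon(Z(s))\,ds\ge m\ell/X_m$. Thus (3) implies $m/X_m\le\sqrt m\,Y_m+K$, and so
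$$\sqrt m\le X_m\,(Y_m^++K),\tag{4}$$
where $Y_m^+:=\max\{Y_m,0\}$. We show that every moment of each factor on the right is bounded uniformly in $m$ and $\ell$.

For the first factor, Jensen's inequality and stationarity give $\mathbf E[X_m^k]\le\mathbf E[\varepsilon(Z(0))^{-k}]$ for $k\ge1$. This bound is finite by Lemma 1.

For the second factor, put $V:=S\,\mathbf 1\{S\le\ell\}/(\ell\sqrt m)$. Then
$$0\le V\le1,\qquad \lambda m\ell\,\mathbf E[V]\le r\sqrt m,\qquad \lambda m\ell\,\mathbf E[V^2]\le r.$$
Since $A_m$ is compound Poisson and $e^v-1\le v+v^2$ on $[0,1]$,
$$\log\mathbf E[e^{Y_m}]=\lambda m\ell\,\mathbf E[e^V-1]-r\sqrt m\le r.$$
This bounds all moments of $Y_m^+$.

By Cauchy–Schwarz, the moment of order $2q$ of the product in (4) is uniformly bounded. Markov's inequality completes the proof. ∎

**Proposition 2 (Small-job contribution).** *For every $p>0$ there is a constant $C_p$ such that, for all $1\le\ell\le t$,*
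$$\mathbb P[T>t,\ S\le\ell]\le C_p\,(\ell/t)^p.$$

*Proof.* Let $B$ be the event that some window $I_m$ with $m\ge\lfloor t/\ell\rfloor$ is congested. Summing Lemma 3 with $q=2p+1$ gives $\mathbb P[B]=O((\ell/t)^{2p})$.

Let $N$ be the number of arrivals in $(-t,\ell-t]$, a Poisson variable with mean $\lambda\ell$. If one of them has size at most $\ell$ and is late, then it is present at time $0$. By Lemma 2, some $I_m$ with $m\ell>t-\ell$ is congested, so $B$ occurs. The counting formula and Cauchy–Schwarz now give
$$\lambda\ell\;\mathbb P[T>t,\ S\le\ell]\le\mathbf E[N\mathbf 1_B]\le\sqrt{\lambda\ell+\lambda^2\ell^2}\;\mathbb P[B]^{1/2}.$$
Divide by $\lambda\ell$ and use $\ell\ge1$. ∎

### 4.2. Large jobs: the wait for the anchor role is short

This is the collision argument of Li et al. (2026a,b), arranged so that it needs only Lemma 1.

**Proposition 3 (Large-job contribution).** *For every $\ell\ge1$,*
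$$\mathbb P\bigl[S>\ell,\ T>c\ell+S/\gamma(\ell)\bigr]\le3c\,r^{>\ell}\,\overline F(\ell).$$

*Proof.* Let the tagged job arrive at time $0$, and condition on $S>\ell$. Suppose that $Z(0-)\le\ell$ and that no other job larger than $\ell$ arrives in $[-c\ell,c\ell]$. By PASTA and Lemma 1, this fails with probability at most
$$c\,r^{>\ell}+2c\ell\lambda\overline F(\ell)\le3c\,r^{>\ell}.$$

If the tagged job finds the system empty, it becomes the anchor at once. Otherwise, by (P1), the tenure of the current anchor lies within $[-c\ell,c\ell]$. When that tenure began, the anchor was a largest job present, so no job larger than $\ell$ was present. When it ends, the tagged job has therefore either departed or is the only job larger than $\ell$, in which case it becomes the anchor. By (P1),
$$T\le c\ell+S/\gamma(S)\le c\ell+S/\gamma(\ell).\qquad∎$$

### 4.3. Huge jobs: choosing the cutoff and completing the proof

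*Proof of Theorem 1.* Since $\alpha>1$, we can fix $b$ with $\frac{\alpha}{2\alpha-1}<b<1$. Put
$$\ell_t:=t^b,\qquad h_t:=\gamma(\ell_t)(t-c\ell_t).$$
If $S\le h_t$, then $c\ell_t+S/\gamma(\ell_t)\le t$. Take $p>\alpha/(1-b)$. Propositions 2 and 3, together with (1), yield
$$\mathbb P[T>t,\ S\le h_t]\le C_p\,t^{-(1-b)p}+t^{-b(2\alpha-1)+o(1)}=o\bigl(\overline F(t)\bigr),\tag{5}$$
because $(1-b)p$ and $b(2\alpha-1)$ both exceed $\alpha$. As $h_t\sim\delta t$, it follows that
$$\mathbb P[T>t]\le\overline F(h_t)+o\bigl(\overline F(t)\bigr)=(1+o(1))\,\overline F(\delta t).$$
In particular, Proposition 1 applies to DynaSPLIT and gives the reverse inequality. This proves the limit.

If a policy $\pi$ is not erratic, then $R^\pi$ tends to infinity or is bounded. In both cases $\liminf R^\pi\ge1$, the second by Proposition 1. This gives strong tail optimality among non-erratic policies. An erratic policy has infinite tail constant, so no policy has a tail constant below one. Finally, if $\delta=1$, then $T^\pi\ge S$ gives $R^\pi\ge1$ for every policy. ∎

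## 5. Related Work

**Multi-server systems.** The policy and the limit in Theorem 1 are due to Li et al. (2026b). The division into small, large, and huge jobs and the collision argument go back to Li et al. (2026a). The exponential moment in Lemma 3 is a standard estimate, and Li et al. (2026b) use it at a different scale. Lemma 2 adapts the many-jobs intervals and the virtual-work bound of Grosof et al. (2018), who build on Leonardi and Raz (2007). Our simplification comes from keeping the state-dependent capacity inside the work count and bounding it through moments of the stationary margin.

**Single-server systems.** Núñez-Queija (2002) derived response time tails from moment bounds and Markov's inequality. Nuyens et al. (2008) proved small-job estimates for SRPT and related policies that play the role of Proposition 2.

## 6. Conclusion

The tail asymptotics of DynaSPLIT follow from Little's law for the anchor, one count of work, and elementary moment bounds. A pointwise lower bound on the margin is never needed. The proof also shows which features of the margin matter. Under the other assumptions of Theorem 1, it applies unchanged to any nonincreasing $\varepsilon:[0,\infty)\to(0,\delta/2]$ that tends to zero and satisfies $\mathbf E[S\,\varepsilon(S)^{-q}]<\infty$ for every $q>0$.

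## Appendix A. Why Erratic Policies Are Excluded

This appendix is not used in the proof of Theorem 1. Li et al. (2026b, equation (6)) state that $\liminf R^\pi\ge1$ for every policy. We show that this fails when $\delta<1$.

**Proposition 4.** *Under the assumptions of Theorem 1, if $\delta<1$, there is a nonanticipating policy $\pi$ with a stationary regime such that $\liminf_{t\to\infty}R^\pi(t)<1$.*

Such a policy is erratic by Proposition 1. It also follows that, for $\delta<1$, no policy is strongly tail optimal among all policies. Indeed, comparison with DynaSPLIT and Proposition 1 would force its normalized tail to converge to one, and it would then lose to $\pi$ along a subsequence.

*Proof.* The policy rushes certain jobs to meet a sparse sequence of deadlines.

*The deadlines.* Fix $\theta\in(\delta,1)$. Let $N_0$ be the number of jobs in a DynaSPLIT busy period, and let $S_0$ be the size of its first job. Stability gives $\mathbf E[N_0]<\infty$, so
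$$g(y):=\mathbf E[N_0\mathbf 1\{S_0>y\}]+r^{>y}\,\mathbf E[N_0]$$
is finite and tends to zero. Choose $t_k\uparrow\infty$ with $g(\delta t_{k+1})\le\overline F(t_k)/k$. Call a size *special* if it lies in some interval $(\delta t_k,\theta t_k]$.

*The policy.* Policy $\pi$ simulates DynaSPLIT on the actual arrivals. It replays the simulated busy periods in order and at normal speed. Each replay starts as soon as its busy period has begun in the simulation and the previous replay has ended.

There is one exception. If a replay could start without delay and its first job has a special size $x$, then $\pi$ first serves that job alone for time $x$. It then starts the replay, leaving that job's share of the capacity idle. The replay is never ahead of the simulation, so $\pi$ is feasible and nonanticipating.

*Regeneration.* Begin a new *cycle* at each busy period whose replay could start without delay. Cycles are independent and identically distributed. If $S_0$ is not special, the cycle contains one busy period. Otherwise the delay $S_0$ is absorbed by the simulated idle periods, which are independent exponentials of rate $\lambda$. The cycle then contains a Poisson number of further busy periods, with mean $\lambda S_0$. The number $M$ of jobs in a cycle thus satisfies
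$$\mathbf E[M\,\mathbf 1\{S_0>y\}]\le g(y).$$
In particular, $\mathbf E[M]<\infty$. Hence $\pi$ has a stationary regime, in which an arrival starts a cycle with probability $\kappa:=1/\mathbf E[M]>0$, independently of its size.

*The added delay.* Let $D:=0$ if the tagged job starts a cycle. Otherwise let $D$ be the delay with which its busy period is replayed. Then $T^\pi\le T+D$. The variable $D$ is finite, and it is independent of $S$ because it is determined by earlier arrivals. If $D>\theta t_k$, then the cycle began with a special size above $\theta t_k$, and hence above $\delta t_{k+1}$. By the renewal-reward theorem,
$$\mathbb P[D>\theta t_k]\le g(\delta t_{k+1})=o\bigl(\overline F(t_k)\bigr).$$

Now let $t\to\infty$ along $(t_k)$, and fix $\eta\in(0,\theta)$. By (5) and the independence of $D$ and $S$,
$$\begin{aligned}
\mathbb P[T^\pi>t,\ S\le\delta t]
&\le\mathbb P[D>\theta t]+\mathbb P[D>\eta t,\ T>(1-\theta)t]+\mathbb P[T>(1-\eta)t,\ S\le\delta t]\\
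&\le\mathbb P[D>\eta t]\,\overline F(h_{(1-\theta)t})+\mathbb P[h_{(1-\eta)t}<S\le\delta t]+o\bigl(\overline F(t)\bigr)\\
&=\bigl((1-\eta)^{-\alpha}-1+o(1)\bigr)\overline F(\delta t).
\end{aligned}$$
Since $\eta$ is arbitrary, the left side is $o(\overline F(\delta t))$.

*The gain.* A job that starts a cycle and has size in $(\delta t_k,\theta t_k]$ has response time $S<t_k$. Therefore
$$\mathbb P[T^\pi>t_k]\le(1+o(1))\overline F(\delta t_k)-\kappa\bigl(\overline F(\delta t_k)-\overline F(\theta t_k)\bigr),$$
and so $\limsup_{k\to\infty}R^\pi(t_k)\le1-\kappa\bigl(1-(\delta/\theta)^\alpha\bigr)<1$. ∎
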